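# Error Lower Bounds and Algorithms for Nyström Approximation without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method turns a random sketch $A\Omega$ of a positive semidefinite matrix into a low-rank factorization $A\approx FF^T$. When the rows of $A$ are distributed over $P$ processors, the sketch can be formed without communication, but existing algorithms need a global collective to obtain the factor. We ask how accurate a row-distributed factor can be if the processors exchange no messages at all.

For $n\times n$ matrices of rank $k\ge3$ with diagonal entries at most 1, and $P\ge32$, we show that the optimal worst-case expected trace-norm error is $\Theta(\min(kP,n))$. The lower bound allows arbitrary local computation and any number of columns in $F$. A simple modification of the Nyström method attains it with $2k+4$ columns. For matrices of arbitrary rank, the same algorithm has error $O(\tau_k+kP)$, where $\tau_k$ is the best rank-$k$ error. For incoherent matrices the term $kP$ disappears on up to order $n/(k\log n)$ processors.

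## 1 Introduction

Kernel methods, spectral embeddings and preconditioners often replace a positive semidefinite (psd) matrix $A\in\mathbb R^{n\times n}$ by a product $FF^T$, where $F$ has $r\ll n$ columns. The Nyström method [10, 20] draws a random $n\times r$ matrix $\Omega$ and computes
$$B=A\Omega,\qquad C=\Omega^TB,\qquad F=BC^{\dagger/2},$$
where $C^{\dagger/2}$ is the pseudoinverse of the square root of $C$.

Al Daas et al. [1] observed that $B$ requires no communication when $A$ is distributed by rows, because every processor can regenerate $\Omega$. All of their communication then goes into the core matrix $C$. Their two implemented algorithms use either a Reduce-Scatter of about $r^2$ words per processor or an All-to-All of about $nr/P$ words per processor.

The core matrix is only a means of obtaining $F$. Our goal is to determine whether the factor itself can be computed without communication, and at what cost in accuracy. By symmetry, a processor that owns some rows of $A$ also knows the corresponding columns, so it can form its own approximation of $A$. The difficulty is agreement. The processors hold different approximations, and each determines a factor only up to a rotation. A misalignment by an angle $\theta$ can cause an error of $\theta\|A\|$, and $\|A\|$ can be of order $n$ for a kernel matrix.

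We show that the shared matrix $\Omega$ is enough to align the processors. Processor $p$ uses its diagonal block $A_{pp}$ and its rows $B_{[p]}$ of the sketch to compute
$$F_{[p]}=B_{[p]}\big(B_{[p]}^TA_{pp}^\dagger B_{[p]}\big)^{\dagger/2}.$$
Let $\tau_k$ be the sum of all but the $k$ largest eigenvalues of $A$, and scale $A$ so that its diagonal is at most 1. Our contributions are to

1. prove that every communication-free algorithm has expected trace-norm error at least a constant times $\min(kP,n)$ on some matrix of rank at most $k$, with a corresponding bound in the Frobenius norm (see §4.1);
2. show that the formula above, with rows assigned to processors at random, matches both bounds up to constants and has error $O(\tau_k+kP)$ on every psd matrix when $r\ge4k+4$ (see §4.2 and §5);
3. remove the term $kP$ for incoherent matrices, and reduce the coefficient of $\tau_k$ to $1+\epsilon$ by shifting the local core matrix (see §5.3).

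The worst-case bounds involve no logarithmic factors, eigenvalue gaps or condition numbers.

## 2 Related Work

The closest work is that of Al Daas et al. [1], who bounded the communication needed to compute $B$ and $C$ exactly by classical matrix multiplication. We never form $C$, so their bounds do not apply to our problem. Balabanov et al. [4] and Martínez Aguilar and Grigori [17] designed structured sketches for distributed memory. These reduce arithmetic but still combine partial results across processors. Boutsidis et al. [7] and Balcan et al. [5] studied the communication cost of distributed PCA and kernel PCA, where the output is a common subspace.

Several methods solve local problems first and reconcile the solutions afterwards. Kumar et al. [15] averaged independent Nyström approximations, which multiplies the rank by their number. Mackey et al. [16] combined local factorizations by projection. Charisopoulos et al. [8] and Jeub et al. [14] aligned local solutions by Procrustes rotations, which requires exchanging them. Random features [18] need no communication, but they use the data points and a formula for the kernel. We are not aware of an earlier communication-free factorization of a general psd matrix with a guarantee in terms of $\tau_k$, or of a lower bound for this task.

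The approximation available to a single processor is the uniformly sampled column Nyström approximation [3, 9, 10, 20]. Our fourth-moment bound for its residual adapts the one-step Cholesky recursion of Chen et al. [9], and our incoherence condition follows Bach [3]. Our treatment of $\Omega$ follows Halko et al. [13]. The lower bound compares two input distributions that no relevant pair of processors can distinguish, as in the study of nonlocal games.

## 3 Model and Preliminaries

Write $A=U\Lambda U^T$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, where $n\ge2$. Set $X=U\Lambda^{1/2}$, with rows $x_i^T$, and define
$$\tau_k=\sum_{j>k}\lambda_j,\qquad \Phi(\rho)=\sum_j\min(\lambda_j,\rho)=\min_{k\ge0}(\tau_k+k\rho).$$
We write $\|\cdot\|_q$ for the Schatten $q$-norm, so $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm. The spectral norm is $\|\cdot\|$. For a random scalar $z$, let $|z|_u=(\mathbb E|z|^u)^{1/u}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

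### 3.1 Parallel Computation Model

We assume that $m=n/P$ is an integer. An algorithm chooses a partition $I_1,\dots,I_P$ of $\{1,\dots,n\}$ into sets of size $m$. The choice may be random, but it is independent of $A$. We write $M_{[p]}$ for the rows of a matrix $M$ indexed by $I_p$, and $A_{pp}=A(I_p,I_p)$.

Processor $p$ starts with $A_{[p]}$ and ends with $F_{[p]}$. The algorithm is *communication-free* if $F_{[p]}$ is a function of $A_{[p]}$, the partition and the shared randomness only. Local computation is unrestricted and exact. We call the number $r$ of columns of $F$ the *width*.

### 3.2 Fundamental Existing Results

The first lemma follows from [13, Propositions 10.1–10.4] by integrating the tail bounds given there.

**Lemma 1.** *Let $G$ be an $s\times r$ standard Gaussian matrix with $1\le s\le r$. Then $\mathbb E\|G\|^8\lesssim r^4$. If $r\ge2s+4$, then $\mathbb E\|G^\dagger\|_2^2=s/(r-s-1)$ and $\mathbb E\|G^\dagger\|^4\lesssim r^{-2}$.*

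For sampling with replacement, the next lemma follows from [19, Corollary 3.3 and Lemma 5.8]. It transfers to sampling without replacement by convexity [12].

**Lemma 2.** *Let $0\preceq Z_i\preceq I$ for $1\le i\le n$, let $K$ be symmetric, and let $\mathcal I$ be a uniformly random set of $m$ indices. For every real $\theta$,*
$$\mathbb E\operatorname{tr}\exp\Big(K+\theta\sum_{i\in\mathcal I}Z_i\Big)\le\operatorname{tr}\exp\Big(K+(e^\theta-1)\frac mn\sum_{i=1}^nZ_i\Big).$$

By Warren's theorem (see [2]), the $h\times h$ matrices of rank at most $t\le h/2$ have at most $(8eh/t)^{2th}$ sign patterns. For $t=\lfloor h/200\rfloor$ this is less than $e^{h^2/8}$. A random $\pm1$ matrix agrees with a given pattern in more than $3h^2/4$ entries with probability at most $e^{-h^2/8}$. This gives the following standard fact.

**Lemma 3.** *For $h\ge200$ there is a matrix $H\in\{\pm1\}^{h\times h}$ such that every matrix of rank at most $h/200$ fails to have the sign of $H$ in at least $h^2/4$ entries.*

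We also use a standard consequence of Lemma 1.

**Lemma 4.** *If $R$ is psd, $\Omega$ is $n\times r$ standard Gaussian and $1\le q\le\infty$, then $\big|\,\|\Omega^TR\Omega\|_q\big|_4\lesssim r\|R\|_q+r^{1/q}\operatorname{tr}R$.*

*Proof.* We may take $R$ diagonal with decreasing entries. Split it into consecutive blocks $R^{(t)}$ of order $r$, padding the last with zeros, and let $G_t$ be the corresponding Gaussian blocks. Then $\|\Omega^TR\Omega\|_q\le\sum_t\|R^{(t)}\|_q\|G_t\|^2$ and $\|R^{(t+1)}\|_q\le r^{1/q-1}\operatorname{tr}R^{(t)}$. Apply Minkowski's inequality and Lemma 1. ∎

### 3.3 Fundamental New Results

Our first tool compares two matrix square roots with no dependence on their conditioning. Its first inequality is classical [6, Chapter X]. The second adapts the argument behind Macaev's theorem on triangular operators [11].

**Lemma 5.** *Let $S,S'$ be psd, $\Delta=S-S'$ and $E=S^2-S'^2$. Then $\|\Delta\|_{2q}^2\le\|E\|_q$ for $q\ge1$, and $\|S'\Delta\|_4\le3\|E\|_4$.*

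*Proof.* Let $M=(S+S')\Delta=E+K$, where $K=S'S-SS'$ is skew-symmetric. If $v$ is a unit eigenvector of $\Delta$ with eigenvalue $\delta$, then $|v^TEv|=|\delta|\,v^T(S+S')v\ge\delta^2$. The diagonal of $E$ in an orthonormal basis has $\ell_q$-norm at most $\|E\|_q$, which proves the first inequality.

The matrix $M$ has real eigenvalues, since it is a psd matrix times a symmetric one. In a real Schur basis they are the diagonal entries of $M$, and hence of $E$. Thus $\operatorname{tr}M^4\le\operatorname{tr}E^4$. Terms of odd degree in $K$ have trace zero, so
$$\operatorname{tr}M^4=\operatorname{tr}E^4+4\operatorname{tr}E^2K^2+2\operatorname{tr}EKEK+\|K\|_4^4.$$
Hölder's inequality now gives $\|K\|_4^4\le6\|E\|_4^2\|K\|_4^2$. Finally, $2S'\Delta=E+K-\Delta^2$, so $2\|S'\Delta\|_4\le(2+\sqrt6)\|E\|_4$. ∎

Our second tool bounds the part of $A$ that a processor cannot reconstruct. Let $\Pi_p$ be the orthogonal projector onto the span of $\{x_i:i\in I_p\}$, and let
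$$R_p=X(I-\Pi_p)X^T=A-A_{[p]}^TA_{pp}^\dagger A_{[p]}.$$
Note that $0\preceq R_p\preceq A$.

**Definition 1.** A number $\gamma>0$ is *admissible* if either

- (a) $\gamma\ge P\max_ia_{ii}$, or
- (b) $\max_i[A(A+\gamma I)^{-1}]_{ii}\le1/(12P\ln n)$.

**Lemma 6.** *Let the partition be uniformly random and let $\gamma$ be admissible. There is an event $\mathcal E$, determined by the partition, such that for every $p$,*
$$\mathbb E[\operatorname{tr}R_p^4\mid\mathcal E]\le256\,\gamma^3\Phi(\gamma).$$
*It has probability 1 under (a) and at least $1-1/n$ under (b).*

*Proof.* Scale $A$ so that $\gamma=1$. Let $s$ be the number of eigenvalues greater than 1, so that $\Phi(1)=s+\tau_s$. If $0\preceq R\preceq A$, then
$$\operatorname{tr}R^4\le\sum_{j\le s}\lambda_j(R)^4+\tau_s.\tag{1}$$
We may therefore assume $s\ge1$.

*Case (a).* Reveal the indices of $I_p$ in random order, and let $R^{(t)}$ be the residual after $t$ of them. Revealing $i$ changes $R$ to $R'=R-Re_ie_i^TR/R_{ii}$, or leaves it unchanged if $R_{ii}=0$. For a unit eigenvector $v$ of $R'$ with eigenvalue $\sigma$, we have $v^TR^3v\ge(v^TRv)^3\ge\sigma^3$. Since $R_{ii}\le1/P$,
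$$\operatorname{tr}R'^4\le\operatorname{tr}R'R^3\le\operatorname{tr}R^4-P\,(R^5)_{ii}.$$
The rows of $R$ at indices already revealed are zero, so the expected decrease is at least $\operatorname{tr}R^5/m$.

Put $u_t=(\mathbb E\operatorname{tr}(R^{(t)})^4-\tau_s)/s$. By (1), the power mean inequality and Jensen's inequality,
$$u_{t+1}\le u_t-\max(u_t,0)^{5/4}/m.$$
If $u_m>0$, then every $u_t$ is positive, and convexity of $u^{-1/4}$ gives $u_{t+1}^{-1/4}\ge u_t^{-1/4}+1/(4m)$. Hence $u_m\le256$, and $\mathbb E\operatorname{tr}R_p^4\le256s+\tau_s$.

*Case (b).* Let $\ell=12\ln n$ and $\Gamma=\Lambda+I$. Apply Lemma 2 with
$$Z_i=P\ell\,\Gamma^{-1/2}x_ix_i^T\Gamma^{-1/2},\qquad \theta=-1,\qquad K=(1-1/e)\,\ell\,\Lambda\Gamma^{-1}.$$
The right-hand side of that lemma equals $n$. Let $\mathcal E$ be the event that $K-\sum_{i\in I_p}Z_i\preceq(\ell/4)I$ for all $p$. By Markov's inequality, it fails with probability at most $Pne^{-\ell/4}\le1/n$.

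On $\mathcal E$, take a unit vector $v$ with $\Pi_pv=0$ and evaluate this matrix inequality at $\Gamma^{1/2}v$. We get $(1-1/e)v^T\Lambda v\le(v^T\Lambda v+1)/4$, so $v^T\Lambda v\le1$. Thus $\|R_p\|\le1$, and (1) gives $\operatorname{tr}R_p^4\le\Phi(1)$. ∎

## 4 Lower Bound and Algorithm for Communication-Free Factorization

### 4.1 Error Lower Bound

We first analyze an abstract problem in which each processor sees one row of a matrix of rank at most 3.

Let $\mathcal U,\mathcal V$ be disjoint index sets of size $N$. For each index $i$, draw independent uniform signs $\sigma_i$ and $\beta_i$. Set $\theta_i=\sqrt2$ if $\beta_i=1$, and $\theta_i=-2\sqrt2$ otherwise. Define
$$z_i=\tfrac13\sigma_i(1,\theta_i,0)\quad(i\in\mathcal U),\qquad z_i=\tfrac13\sigma_i(1,0,\theta_i)\quad(i\in\mathcal V).$$
The *basic instance* is the Gram matrix $a_{ij}=z_i^Tz_j$. Its diagonal is at most 1.

**Lemma 7.** *Fix $\mathcal U'\subseteq\mathcal U$ and $\mathcal V'\subseteq\mathcal V$, each of size $h$. For each index $i$ in these sets, let $f_i,f_i'\in\mathbb R^r$ be functions of row $i$ of the basic instance. Let $M$ be the $2h\times2h$ matrix with entries $a_{ij}-f_i^Tf_j'$. Then $\mathbb E\|M\|_2\ge h/400$ in each of the following cases:*

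1. *$f_i'=f_i$ for all $i$, and $h\ge16$;*
2. *$1\le r\le h/200$.*

*Proof.* Let $\eta=\mathbb E\|M\|_2$. If $\beta_i=1$, then $a_{il}=\sigma_i\sigma_l\beta_l/3$ for $l$ on the same side as $i$, and $a_{il}=\sigma_i\sigma_l/9$ for $l$ on the other side.

Fix $i\in\mathcal U'$ and $j\in\mathcal V'$, and condition on $\beta_i=\beta_j=1$. Given $\sigma_i$ and $\sigma_j$, the signs of $(a_{il},a_{jl})$ are a bijective function of $(\sigma_l,\beta_l)$ for every $l\ne i,j$. Hence the off-diagonal signs in rows $i$ and $j$, counting $a_{ij}=a_{ji}$ once, are independent and uniform.

We now construct artificial rows with the same pairwise distributions. Fix a $\pm1$ matrix $H$ indexed by $\mathcal U'\times\mathcal V'$, and draw independent uniform signs $\zeta_i$. Give each index in $\mathcal U'\cup\mathcal V'$ a row with diagonal entry $1/3$ and the magnitudes above. For $(i,j)\in\mathcal U'\times\mathcal V'$, put the sign $\zeta_i\zeta_jH_{ij}$ in positions $(i,j)$ and $(j,i)$. Use fresh independent signs in all other off-diagonal positions.

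For a fixed pair $(i,j)$, the products of $\zeta$'s that occur in the two rows correspond to the edges of a tree, so they are independent and uniform. The two artificial rows therefore have the conditional distribution found above.

Let $\tilde f_i,\tilde f_i'$ be the outputs on artificial row $i$, multiplied by $\zeta_i$. The conditioning event has probability $1/4$, so
$$\mathbb E\sum_{\mathcal U'\times\mathcal V'}\Big|\tfrac19H_{ij}-\tilde f_i^T\tilde f_j'\Big|\le4\,\mathbb E\sum_{\mathcal U'\times\mathcal V'}|M_{ij}|\le4h\eta.\tag{2}$$

*Case 1 ($f_i'=f_i$).* Suppose first that $h$ is a power of two, and let $H$ be a Hadamard matrix. Since $\|H\|=\sqrt h$,
$$\sum_{\mathcal U'\times\mathcal V'}H_{ij}\tilde f_i^T\tilde f_j\le\frac{\sqrt h}2\sum_{\mathcal U'\cup\mathcal V'}\|\tilde f_i\|^2.$$
Moreover, $\mathbb E\|\tilde f_i\|^2=\mathbb E[\|f_i\|^2\mid\beta_i=1]\le\frac13+2\,\mathbb E|M_{ii}|$ and $\sum_i|M_{ii}|\le\sqrt{2h}\,\|M\|_2$. Combining these bounds with (2) gives
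$$h^2/9\le4h\eta+h^{3/2}/3+\sqrt2\,h\eta.$$
For $h\ge16$ this implies $\eta\ge h/200$. For general $h$, pass to subsets whose size is the largest power of two not exceeding $h$.

*Case 2 ($r\le h/200$).* Take $H$ from Lemma 3. The left-hand side of (2) is at least $h^2/36$, so $\eta\ge h/144$. ∎

**Theorem 1.** *Let $P\ge32$, $k\ge3$ and $d=\min(k,n/P)$. For every communication-free algorithm, of any width, there is a psd matrix $A$ of rank at most $k$ and diagonal at most 1 such that*
$$\mathbb E\|A-FF^T\|_1\gtrsim Pd,\qquad\mathbb E\|A-FF^T\|_2\gtrsim P\sqrt d.$$
*The same bounds hold for approximations $FF'^T$ with two row-distributed factors of width $1\le r\le P/10^4$.*

*Proof.* Let $N=\lfloor P/2\rfloor$ and $g=\min(\lfloor k/3\rfloor,m)$. Form the direct sum of $g$ independent basic instances, pad it with zeros to order $n$, and permute the indices uniformly at random. It suffices to bound the average error on this input for each fixed value of the algorithm's randomness. In particular, we may fix the partition.

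Consider one of the $g$ instances. Call one of its indices *isolated* if no other index of that instance is on the same processor. Condition on the permutation and on the other instances. The output for an isolated index is then a function of its own row of the instance. Let $a$ and $b$ be the numbers of isolated indices on the two sides, and let $h=\min(a,b)\ge ab/N$.

Placing the indices one at a time shows that two given indices are both isolated with probability at least
$$(1-1/P)(1-2/P)^{P-2}\ge1/8.$$
Thus $\mathbb Eh\ge N/8$, and $\mathbb E[h\mathbf 1_{h\ge N/16}]\ge N/16$.

If $N\ge256$, which includes the two-factor case, Lemma 7 applies whenever $h\ge N/16$. If $16\le N<256$, then $h=N$ with probability at least $P!/P^P$, which is bounded below by an absolute constant. In either case, the diagonal block $M_t$ of the error that belongs to instance $t$ satisfies $\mathbb E\|M_t\|_2\gtrsim P$.

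Hence some fixed input has $\mathbb E\sum_t\|M_t\|_2\gtrsim gP$, where the expectation is now over the algorithm. The trace norm of the error is at least this sum, and its Frobenius norm is at least $g^{-1/2}$ times this sum. Since $g\gtrsim d$, the result follows. ∎

The same lemma shows that the partition has to be random.

**Corollary 1.** *If $P\ge32$ and the partition is deterministic, then some psd matrix of rank at most 3 and diagonal at most 1 has $\mathbb E\|A-FF^T\|_2\gtrsim n$.*

*Proof.* Take $N=\lfloor P/2\rfloor$. Give all $m$ indices of processor $i$ the Gram vector $z_i$, using zero for a leftover processor. Let $f_i$ be the mean of the output rows of processor $i$. The entries in block $(i,j)$ of the error have mean $M_{ij}$, so the error is at least $m\|M\|_2$. Apply Lemma 7 with $h=N$. ∎

### 4.2 Optimal Parallel Algorithm

Algorithm 1 replaces $C$ on processor $p$ by $C_p=\Omega^T(A-R_p)\Omega$, which is the core matrix of the approximation that this processor can reconstruct. The shift $\mu$ is optional, and $\mu=0$ suffices to match Theorem 1.

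> **Algorithm 1** Communication-Free Nyström Factorization
>
> **Require:** The partition is uniformly random, processor $p$ owns $A_{[p]}$, and $\mu\ge0$.
>
> **Ensure:** $A\approx FF^T$, and processor $p$ owns $F_{[p]}$.
>
> 1. Generate the $n\times r$ standard Gaussian matrix $\Omega$ from the shared randomness.
> 2. $B_{[p]}=A_{[p]}\Omega$
> 3. $C_p=B_{[p]}^TA_{pp}^\dagger B_{[p]}$
> 4. $F_{[p]}=B_{[p]}(C_p+\mu I)^{\dagger/2}$

If $\mu=0$ and every $A_{pp}$ has the same rank as $A$, then $C_p=C$ and the output is exactly the Nyström factor. This includes the case $P=1$. For a kernel matrix of independent, identically distributed points, a fixed partition is equivalent to a random one.

#### 4.2.1 Cost Analysis

The bandwidth and latency costs are zero. Line 2 performs $n^2r/P$ scalar multiplications. Lines 3 and 4 add $O(m^3+r^3)$ operations, counting a symmetric eigendecomposition as cubic. For $\sqrt{n/r}\le P\le(n/r)^2$, the total is therefore within a constant factor of the cost of the sketch alone.

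## 5 Error Analysis

### 5.1 Error Identity

Let $Y=X^T\Omega$, so that $B=XY$, $C=Y^TY$ and $C_p=Y^T\Pi_pY$. To include the shift, set
$$\bar X=\begin{bmatrix}X&0\end{bmatrix},\qquad\bar Y=\begin{bmatrix}Y\\ \sqrt\mu\,I_r\end{bmatrix},\qquad\bar\Pi_p=\begin{bmatrix}\Pi_p&0\\0&I_r\end{bmatrix}.$$
Define
$$S=(C+\mu I)^{1/2},\quad S_p=(C_p+\mu I)^{1/2},\quad\Delta_p=S-S_p,\quad E_p=S^2-S_p^2=\Omega^TR_p\Omega.$$
Let $Q_p=\bar\Pi_p\bar YS_p^\dagger$. This is the polar factor of $\bar\Pi_p\bar Y$, so $\|Q_p\|\le1$.

**Lemma 8.** *For any $n\times r$ matrix $L$, put $T=\bar X-L\bar Y^T$, $D=F-LS$ and $J=FS-B$. Then*
$$FF^T-A=JL^T+LJ^T+DD^T-TT^T,\tag{3}$$
$$D_{[p]}=T_{[p]}Q_p-L_{[p]}\Delta_p,\qquad J_{[p]}=L_{[p]}S_p\Delta_p+T_{[p]}Q_p\Delta_p.\tag{4}$$

*Proof.* Identity (3) is the difference of the expansions
$$DD^T=FF^T-FSL^T-LSF^T+LS^2L^T,$$
$$TT^T=A-BL^T-LB^T+LS^2L^T.$$
Since $\bar X_{[p]}\bar\Pi_p=\bar X_{[p]}$, we have $F_{[p]}=\bar X_{[p]}Q_p$ and $F_{[p]}S_p=B_{[p]}$. The latter gives $J_{[p]}=F_{[p]}\Delta_p$. Since $\bar Y^TQ_p=S_p$, the former gives $F_{[p]}=L_{[p]}S_p+T_{[p]}Q_p$. Both formulas in (4) follow. ∎

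We will choose $L$ so that neither $L$ nor $T$ depends on the sizes of the large eigenvalues of $A$. Those eigenvalues then affect the bounds only through $\Delta_p$ and $S_p\Delta_p$, which Lemma 5 controls.

### 5.2 Error Upper Bound

From now on, expectations are conditional on the event $\mathcal E$ of Lemma 6, which is independent of $\Omega$. Under condition (a) they are ordinary expectations.

**Theorem 2.** *Let $\gamma$ be admissible, and suppose that $\rho\ge\gamma$, $d\ge\max(1,\Phi(\rho)/\rho)$ and $r\ge2d+4$. For $0\le\mu\le r\rho$, Algorithm 1 satisfies*
$$\mathbb E\|A-FF^T\|_1\lesssim d\rho,\qquad\mathbb E\|A-FF^T\|_2\lesssim\sqrt d\,\rho.\tag{5}$$
*For $\mu=r\rho$ it also satisfies*
$$\mathbb E\|A-FF^T\|_1\le(1+O(\kappa))\,d\rho,\qquad\text{where }\kappa=(\gamma/\rho)^{3/4}+(d/r)^{3/4}.\tag{6}$$

*Proof.* Dividing $A$, $\gamma$ and $\mu$ by $\rho$, we may assume $\rho=1$. Note that $\kappa\le2$.

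*Step 1 (choice of $L$).* Let $s$ be the number of eigenvalues greater than 1, so that $s+\tau_s\le d$. Split $U$ and $\Lambda$ after the first $s$ eigenvalues, and set $G_i=U_i^T\Omega$ and $Y_2=\Lambda_2^{1/2}G_2$. The matrices $G_1$ and $G_2$ are independent and standard Gaussian. Choose $L=U_1(G_1^\dagger)^T$, with $L=0$ if $s=0$. Almost surely $G_1G_1^\dagger=I$, so
$$T=\begin{bmatrix}0&\;U_2\Lambda_2^{1/2}-LY_2^T\;&-\sqrt\mu\,L\end{bmatrix}.\tag{7}$$
Define
$$W=\begin{bmatrix}U_1&U_2\Lambda_2^{1/2}\end{bmatrix},\qquad\xi=1+\|G_1^\dagger\|\big(\|Y_2\|+\sqrt r\big).$$
Then $\|W\|\le1$ and $\|W\|_4^4\le\|W\|_2^2\le d$. We can write
$$L=WL',\quad T=WT',\qquad\text{with }\|L'\|\le\xi/\sqrt r,\quad\|T'\|\le\xi.\tag{8}$$
Lemma 4 with $q=\infty$ gives $\mathbb E\|Y_2\|^4\lesssim r^2$. By Lemma 1 and independence, $|\xi|_4\lesssim1$.

*Step 2 (row blocks).* The rows $w_i^T$ of $W$ satisfy $\|w_i\|^2\le1/P$. Under (a) this follows from $WW^T\preceq A$, and under (b) it follows from $WW^T\preceq2A(A+\gamma I)^{-1}$. Lemma 2 with $Z_i=Pw_iw_i^T$, $K=0$ and $\theta=1$ gives, before conditioning on $\mathcal E$,
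$$\mathbb E\operatorname{tr}\big(e^{PW_{[p]}^TW_{[p]}}-I\big)\le\operatorname{tr}\big(e^{(e-1)W^TW}-I\big)\le5d.$$
Conditioning at most doubles this bound. Since $x^q\le q!\,(e^x-1)$ for $x\ge0$, the quantity
$$\alpha_p=\max_{q\in\{2,4\}}Pd^{-1/q}\|W_{[p]}\|_{2q}^2$$
satisfies $|\alpha_p|_2\lesssim1$.

Put $y_p=\xi^2\alpha_p$. The two factors are independent, because $\xi$ depends only on $\Omega$ and $\alpha_p$ only on the partition. Thus $|y_p|_2\lesssim1$. For $q\in\{2,4\}$, (8) gives
$$\|T_{[p]}\|_{2q}^2\le\frac{y_pd^{1/q}}P,\qquad\|L_{[p]}\|_{2q}^2\le\frac{y_pd^{1/q}}{Pr}.\tag{9}$$

*Step 3 (local core matrices).* Let $b_p=d^{-1/4}\|R_p\|_4$. Since $\Phi(\gamma)\le d$, Lemma 6 gives $|b_p|_4\le4\gamma^{3/4}$. Separating the $s$ largest eigenvalues of $R_p$ and using $R_p\preceq A$, we obtain
$$\operatorname{tr}R_p\le d(1+b_p),\qquad\|R_p\|_2\le\sqrt d\,(1+b_p).$$
Set $e_{p,q}=\|E_p\|_q/(rd^{1/q})$. Applying Lemma 4 for each fixed partition and then averaging gives
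$$|e_{p,2}|_4\lesssim1,\qquad|e_{p,4}|_4\lesssim\kappa.\tag{10}$$
By Lemma 5,
$$\|\Delta_p\|_{2q}^2\le rd^{1/q}e_{p,q},\qquad\|S_p\Delta_p\|_4\le3rd^{1/4}e_{p,4}.\tag{11}$$

*Step 4 (proof of (5)).* Apply Hölder's inequality for Schatten norms to (4), and substitute (9) and (11). This yields
$$\|J_{[p]}\|_2^2\le2\|L_{[p]}\|_4^2\|S_p\Delta_p\|_4^2+2\|T_{[p]}\|_4^2\|\Delta_p\|_4^2\lesssim\frac{dr}P\,y_p\,(e_{p,4}^2+e_{p,2}),\tag{12}$$
$$\|D_{[p]}\|_2^2\le2\|T_{[p]}\|_2^2+2\|L_{[p]}\|_4^2\|\Delta_p\|_4^2\le2\|T_{[p]}\|_2^2+\frac{2d}P\,y_p\,e_{p,2},$$
$$\|D_{[p]}\|_4^2\le2\|T_{[p]}\|_4^2+2\|L_{[p]}\|_8^2\|\Delta_p\|_8^2\le\frac{2\sqrt d}P\,y_p\,(1+e_{p,4}).$$
By the Cauchy–Schwarz inequality and (10), each product of $y_p$ with one of the factors above has expectation $O(1)$. We also have $\|D\|_4^2=\|D^TD\|_2\le\sum_p\|D_{[p]}\|_4^2$. Summing over $p$, and using (8) for $L$ and $T$, we obtain
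$$\mathbb E\|J\|_2^2\lesssim dr,\qquad\mathbb E\|L\|_2^2\lesssim d/r,\qquad\mathbb E\|L\|^2\lesssim1/r,$$
$$\mathbb E\big(\|D\|_2^2+\|T\|_2^2\big)\lesssim d,\qquad\mathbb E\big(\|D\|_4^2+\|T\|_4^2\big)\lesssim\sqrt d.$$
Identity (3) implies
$$\|A-FF^T\|_1\le2\|J\|_2\|L\|_2+\|D\|_2^2+\|T\|_2^2,$$
$$\|A-FF^T\|_2\le2\|J\|_2\|L\|+\|D\|_4^2+\|T\|_4^2.$$
Taking expectations and applying the Cauchy–Schwarz inequality proves (5).

*Step 5 (proof of (6)).* When $\mu=r$, we have $S_p\succeq\sqrt r\,I$, so $\|\Delta_p\|_4\le\|S_p\Delta_p\|_4/\sqrt r$. This replaces $e_{p,2}$ in (12) by $O(e_{p,4}^2)$, and hence $\mathbb E\|J\|_2^2\lesssim\kappa^2dr$.

The matrix $Q=\bar YS^{-1}$ has orthonormal columns, and the definitions in Lemma 8 give $D=TQ+JS^{-1}$. We have $\|T(I-QQ^T)T^T\|_1\le\|T\|_2^2$ and $\|S^{-1}\|\le r^{-1/2}$. Therefore (3) implies
$$\|A-FF^T\|_1\le\|T\|_2^2+2\|J\|_2\big(\|L\|_2+\|T\|_2/\sqrt r\big)+\|J\|_2^2/r.$$
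The terms involving $J$ have expectation $O(\kappa d)$. By (7), the orthogonality of $U_1$ and $U_2$, and Lemma 1,
$$\mathbb E\|T\|_2^2=\tau_s+\frac{s(\tau_s+r)}{r-s-1}\le\frac{rd}{r-s-1}\le\Big(1+\frac{4d}r\Big)d.$$
Since $d/r\le\kappa$, this proves (6). ∎

### 5.3 Parameter Selection

We apply Theorem 2 in four settings. In the first three, $\mu=0$. The numbers $\gamma$, $\rho$ and $d$ then appear only in the analysis, and the width is the algorithm's only parameter.

**Case 1 (rank at most $k$, diagonal at most 1).** Take $\gamma=\rho=P$ and $d=\min(k,n/P)$. For $r\ge2k+4$, the expected errors are $O(Pd)$ in the trace norm and $O(P\sqrt d)$ in the Frobenius norm. Both match Theorem 1. For $P\ge32$ and $k\ge3$, the optimal worst-case errors of communication-free factorization in these two norms are therefore
$$\Theta\big(\min(kP,\,n)\big)\qquad\text{and}\qquad\Theta\big(\min(P\sqrt k,\,\sqrt{nP})\big).$$
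The output $F=0$ has trace-norm error at most $n$, so an asymptotically better guarantee is possible exactly when $P=o(n/k)$.

**Case 2 (arbitrary rank).** Take $\rho=\gamma+\tau_k/k$ and $d=2k$. For $r\ge4k+4$ and every admissible $\gamma$,
$$\mathbb E\|A-FF^T\|_1\lesssim\tau_k+k\gamma.$$
In particular, the expected error is $O(\tau_k+kP\max_ia_{ii})$ for every psd matrix.

**Case 3 (incoherent matrices).** Suppose that $\gamma=\tau_k/k>0$. The ridge leverage scores $[A(A+\gamma I)^{-1}]_{ii}$ sum to at most $2k$. If each is at most $2\nu k/n$, then condition (b) holds for $P\le n/(24\nu k\ln n)$. Conditional on an event of probability at least $1-1/n$, Case 2 gives the relative bound
$$\mathbb E\|A-FF^T\|_1\lesssim\tau_k.$$

**Case 4 (shifted core).** Let $0<\epsilon\le1$ and $r\ge8k\epsilon^{-7/3}$. Take
$$\rho=\epsilon\tau_k/k+\epsilon^{-4/3}\gamma,\qquad d=k+\tau_k/\rho\le2k/\epsilon,\qquad\mu=r\rho.$$
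Then $r\ge2d+4$ and $\kappa\le2\epsilon$, so (6) gives
$$\mathbb E\|A-FF^T\|_1\le(1+O(\epsilon))\,\tau_k+O(\epsilon^{-4/3}k\gamma).$$
If $\gamma=\epsilon^{7/3}\tau_k/k$ is admissible, the bound is $(1+O(\epsilon))\tau_k$. In this case the processors must be given the shift in advance.

## 6 Conclusion

The communication-free sketch of Al Daas et al. [1] extends to a communication-free low-rank factorization. For matrices with bounded diagonal, the cost of sending no messages is an additive error of order $P$ per retained eigenvalue, and no algorithm in our model avoids it. The upper bound rests on an exact error identity and a Schatten 4-norm inequality for matrix square roots. The lower bound rests on a rank-3 instance whose rows, taken in pairs across its two sides, can look like those of a matrix containing a full-rank Hadamard block.

Several questions remain. Our lower bound covers two-factor approximations only for widths up to a small multiple of $P$. We do not know how quickly the term $kP$ decreases when each processor may send a few words. Finally, we have not optimized constants or implemented the algorithm, and its behavior in floating-point arithmetic, where $A_{pp}$ may be ill-conditioned, needs a separate analysis.
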